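\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf A Short Proof of the Central Limit Theorem for
Derivative-Free Temporal-Difference Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the central limit theorem of Zeng, Wen,
Chen, Zhang and Zhou for Polyak--Ruppert averages of derivative-free
temporal-difference (TD) iterates. The theorem covers three algorithms in four
regimes of simulator query noise, and we treat the twelve combinations by one
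argument. Two observations make this possible. The mean update is smooth in the
parameter and the perturbation radius jointly, including at radius zero, so one
derivative bound controls both bias and nonlinearity. The rescaled update is
asymptotically a function of the current sample alone, and the regime enters this
function through three scalar limits. Summation by parts then reduces the average
to a weighted sum of independent, identically distributed vectors. The proof needs
no martingale central limit theorem, almost-sure convergence, stopping times, or
matrix products. It also removes the higher-moment assumption of the original
theorem and gives a linear representation of the estimator in $L_1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A simulator predicts the value of a policy reliably only after its parameters have
been fitted to the system it represents. Temporal-difference (TD) learning
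\citep{Sutton1988} can carry out this fit from single transitions of that system.
When the simulator is a black box, the gradient in the TD update has to be replaced
by a finite difference of noisy outputs. \citet{Zeng2026} introduced three such
derivative-free TD (DF-TD) algorithms, called DF-Ind, DF-Fwd and DF-Sym. Their main
result, Theorem~2 of their paper, gives the rate and the limiting normal law of the
averaged iterates for each algorithm in each of four query-noise regimes.

The difficulty is that the update rule changes with time. The perturbation radius
must shrink to remove the bias, and a shrinking radius can make the variance
diverge. \citet{Zeng2026} split the update into a mean field, a bias, an intrinsic
fluctuation, and a query-noise term made of three products. They bound the bias
design by design, identify the dominant term regime by regime, and impose an extra
moment assumption to obtain covariance convergence and a martingale Lindeberg
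condition.\footnote{Their detailed proofs are in an appendix that was not available
to us. Our comparison is with the argument as laid out in their main text.}
Must the update be taken apart in this way? Is martingale limit theory needed when
the underlying samples are independent?

The answer to both questions is no. The paper makes three contributions.

\begin{itemize}
\item First, we write the three updates as one product that is defined for every
real radius. Its mean is twice continuously differentiable in the parameter and the
radius together. The bias bounds and the linearization of the mean field are then
Taylor's formula for this one function.

\item Second, we rescale the product and pass to the limit in its two factors. One
application of dominated convergence replaces the comparison of noise terms, the
convergence of conditional covariances, and the Lindeberg condition. The twelve
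limiting covariances are read from the second moment of one random vector, and the
four sets of rate conditions become one chain of inequalities.

\item Finally, we obtain the full theorem under weaker hypotheses. Assumption~5 of
\citet{Zeng2026} is not needed, and the normalized error is within $o(1)$ in $L_1$
of a weighted i.i.d.\ sum. Their last-iterate theorem is recovered along the way.
No result of their paper is used.
\end{itemize}

The argument draws on two lines of work. The first concerns finite-difference
stochastic approximation \citep{KieferWolfowitz1952,Spall1992}, where it is
customary to view a difference quotient as an averaged derivative
\citep{Flaxman2005}. Averaged iterates under amplified noise were studied by
\citet{DipponRenz1997} and \citet{MokkademPelletier2007}. The latter use almost-sure
rates and matrix exponentials, and assume a symmetric Jacobian and more than two
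noise moments. \citet{Chen2024} treat random directions with both evaluations made
on the same sample, so that the noise is not amplified, and use $(2+\delta)$th
moments of the iterates.

The second line concerns the averaging method of \citet{Ruppert1988} and
\citet{PolyakJuditsky1992}, and it supplies the outline of our proof. The
mean-square recursion goes back to \citet{Chung1954}. Following it by summation by
parts, in place of unrolling the iteration, is the method of
\citet{BachMoulines2011}; see \citet{Suvorikova2026a} for a recent treatment of the
quadratic case. Representations by weighted sums of the disturbances appear in
\citet{Kersting1977} and \citet{Ruppert1982}. Separating out the noise at the root
is already part of \citet{PolyakJuditsky1992}. Closest to our last step are
\citet{Wei2023}, who use this separation to reduce averaged stochastic gradient
descent to an independent sum, and \citet{Suvorikova2026b}, who combine an $L_1$
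approximation with the i.i.d.\ central limit theorem for momentum methods under
additive noise. We claim none of these devices. The last two papers work with
unbiased stochastic gradients, whereas a DF-TD update is biased and can diverge even
at the root. What we add is the reduction in Section~\ref{subsec:common} and
Lemmas~\ref{lem:mean} and~\ref{lem:limit}, which brings every design and regime
within reach of these elementary devices.

Section~\ref{sec:target} recalls the calibration target, and
Section~\ref{sec:method} puts the algorithms in a common form.
Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion}
comments on their scope. The Appendix contains the complete proofs.

\section{Temporal-Difference Calibration}
\label{sec:target}

We use the model of \citet{Zeng2026} and number the assumptions as they do. Fix a
policy in a Markov decision process with discount factor $\gamma\in[0,1)$, and let
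$\mu$ be a stationary state distribution under this policy. A stationary transition
$(s,r,s')$ consists of a state $s\sim\mu$, the reward, and the next state. In
particular, $s'\sim\mu$.

\begin{assumption}[Sampling]
\label{as:sampling}
The observations $(s_t,r_t,s_t')$, $t\ge1$, are independent copies of $(s,r,s')$.
\end{assumption}

Let $V(s;\theta)$ be the expected return from state $s$ in the simulator with
parameter $\theta\in\mathbb R^d$, and let $\nabla$ denote differentiation in
$\theta$. The TD residual and the mean field are
\[
\delta(\theta):=r+\gamma V(s';\theta)-V(s;\theta),
\qquad
G(\theta):=\EE[\delta(\theta)\nabla V(s;\theta)].
\]
The calibration target $\theta^*$ is the root of $G$. We write
$\delta^*:=\delta(\theta^*)$ and $J^*:=\nabla G(\theta^*)$.

\section{Methodology}
\label{sec:method}

\subsection{Noisy queries and the three designs}

The simulator reveals $V$ only with additive error.

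\begin{assumption}[Query noise]
\label{as:noise}
Query $j$ at iteration $t$ has error $\sigma_t\xi_{j,t}$, where $\sigma_t$ is
deterministic. The variables $\xi_{j,t}$ are i.i.d., symmetric, and independent of
the observations, with variance $1$ and fourth moment $\mu_4<\infty$.
\end{assumption}

Given a radius $\nu_t>0$ and a random direction $u_t\in\mathbb R^d$, the available
queries are
\begin{align*}
\tilde V_{1,t}&=V(s_t';\theta_{t-1})+\sigma_t\xi_{1,t},
&\tilde V_{2,t}&=V(s_t;\theta_{t-1})+\sigma_t\xi_{2,t},\\
\tilde V_{3,t}&=V(s_t;\theta_{t-1}+\nu_tu_t)+\sigma_t\xi_{3,t},
&\tilde V_{4,t}&=V(s_t;\theta_{t-1}-\nu_tu_t)+\sigma_t\xi_{4,t}.
\end{align*}
Each algorithm starts at a fixed $\theta_0$, iterates
$\theta_t=\theta_{t-1}+\eta_t\hat g_t$, and reports
$\bar\theta_T:=T^{-1}\sum_{t=1}^T\theta_t$. The updates are
\[
\hat g_t=
\begin{cases}
(r_t+\gamma\tilde V_{1,t}-\tilde V_{2,t})\,
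\dfrac{\tilde V_{3,t}-\tilde V_{4,t}}{2\nu_t}\,u_t
&\text{for DF-Ind},\\[10pt]
(r_t+\gamma\tilde V_{1,t}-\tilde V_{2,t})\,
\dfrac{\tilde V_{3,t}-\tilde V_{2,t}}{\nu_t}\,u_t
&\text{for DF-Fwd},\\[10pt]
\Bigl(r_t+\gamma\tilde V_{1,t}-\dfrac{\tilde V_{3,t}+\tilde V_{4,t}}{2}\Bigr)
\dfrac{\tilde V_{3,t}-\tilde V_{4,t}}{2\nu_t}\,u_t
&\text{for DF-Sym}.
\end{cases}
\]

\subsection{A common form for the update}
\label{subsec:common}

Collect the randomness of iteration $t$ in
$X_t:=(s_t,r_t,s_t',u_t,\xi_{1,t},\dots,\xi_{4,t})$, and let
$X=(s,r,s',u,\xi_1,\dots,\xi_4)$ be a generic copy. With the probability measures
$m_R,m_D$ on $[-1,1]$ listed in Table~\ref{tab:designs}, define for all
$(\theta,\nu)\in\mathbb R^{d+1}$
\begin{align*}
R(\theta,\nu)&:=r+\gamma V(s';\theta)-\int V(s;\theta+x\nu u)\,m_R(dx),\\
D(\theta,\nu)&:=\int u^\top\nabla V(s;\theta+x\nu u)\,m_D(dx).
\end{align*}
Then $R$ is the noise-free residual and, by the fundamental theorem of calculus, $D$
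is the noise-free difference quotient. With the noise combinations $A$ and $B$ of
Table~\ref{tab:designs}, all three updates are therefore given by
\begin{equation}
\label{eq:common}
\hat g_t=\bigl\{R(\theta_{t-1},\nu_t)+\sigma_tA\bigr\}
\Bigl\{D(\theta_{t-1},\nu_t)+\frac{\sigma_t}{\nu_t}B\Bigr\}u
\qquad\text{at }X=X_t.
\end{equation}
The radius now appears in a denominator only through the deterministic scalar
$\sigma_t/\nu_t$.

\begin{table}[tbp]
\centering
\caption{The three designs. For DF-Fwd one may take $\kappa=2$ if
$\EE[u^{\otimes3}]=0$. The last two rows are computed in
Appendix~\ref{app:limit}.}
\label{tab:designs}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\toprule
& DF-Ind & DF-Fwd & DF-Sym\\
\midrule
$m_R$ is uniform on & $\{0\}$ & $\{0\}$ & $\{-1,1\}$\\
$m_D$ is uniform on & $[-1,1]$ & $[0,1]$ & $[-1,1]$\\
$A$ & $\gamma\xi_1-\xi_2$ & $\gamma\xi_1-\xi_2$ & $\gamma\xi_1-(\xi_3+\xi_4)/2$\\
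$B$ & $(\xi_3-\xi_4)/2$ & $\xi_3-\xi_2$ & $(\xi_3-\xi_4)/2$\\
Bias order $\kappa$ & $2$ & $1$ & $2$\\
\midrule
$\EE[B^2]$ & $1/2$ & $2$ & $1/2$\\
$\EE[A^2B^2]$ & $(\gamma^2+1)/2$ & $2\gamma^2+1+\mu_4$ & $\gamma^2/2+(\mu_4-1)/8$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}
\label{sec:theory}

We need two facts about the product \eqref{eq:common}, one on its mean and one on
its limit after rescaling. Both hold under the following conditions.

\begin{assumption}[Stability and smoothness]
\label{as:regular}
\hfill
\begin{enumerate}
\item[(1)] $G(\theta^*)=0$, and for some $L>0$ we have
$(\theta-\theta^*)^\top G(\theta)\le-L\|\theta-\theta^*\|^2$ on $\mathbb R^d$.
\item[(2)] For $\mu$-almost every $s$, the function $V(s;\cdot)$ is of class $C^3$
and $\sup_\theta\|\nabla^jV(s;\theta)\|\le\cE_j(s)$ for $j=1,2,3$, where
\[
\EE\bigl[(\delta^*)^2\{1+\cE_1(s)^2\}+\cE_1(s)^4+\cE_2(s)^2+\cE_3(s)^2\bigr]<\infty.
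\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Schedules and directions]
\label{as:tuning}
\hfill
\begin{enumerate}
\item[(1)] $\eta_t=c_\eta t^{-\alpha}$, $\nu_t=c_\nu t^{-\beta}$ and
$\sigma_t^2=c_\sigma t^{-\zeta}$, with positive constants $c_\eta,c_\nu,c_\sigma$
and exponents $\alpha\in(1/2,1]$, $\beta>0$, $\zeta\ge0$.
\item[(2)] The directions $u_t$ are i.i.d.\ and independent of the observations and
query noises, with $\EE[u]=0$, $\EE[uu^\top]=I_d$ and $\EE\|u\|^6<\infty$.
\end{enumerate}
\end{assumption}

Assumptions~\ref{as:sampling}--\ref{as:tuning} are implied by Assumptions~1--4 of
\citet{Zeng2026}. They make the $X_t$ i.i.d. Let $\cF_t:=\sigma(X_1,\dots,X_t)$.
Throughout, $C$ denotes a finite constant that may change between occurrences and
does not depend on $t$, $T$, $\theta$ or $\nu$.

The pair $(A,B)$ is centered and independent of $(s,r,s',u)$, and
$\EE[ABu]=\EE[AB]\,\EE[u]=0$. The query noise thus drops out of the mean of
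\eqref{eq:common}:
\begin{equation}
\label{eq:mean}
\bar g_t:=\EE[\hat g_t\mid\cF_{t-1}]=\Gamma(\theta_{t-1},\nu_t),
\qquad
\Gamma(\theta,\nu):=\EE[R(\theta,\nu)D(\theta,\nu)u].
\end{equation}
At radius zero,
$\Gamma(\theta,0)=\EE[\delta(\theta)uu^\top\nabla V(s;\theta)]=G(\theta)$.

\begin{lemma}[Mean update]
\label{lem:mean}
Under Assumptions~\ref{as:sampling}--\ref{as:tuning}, the Jacobian $J^*$ exists and
is invertible, and for all $\theta\in\mathbb R^d$ and $0\le\nu\le c_\nu$,
\[
\|\Gamma(\theta,\nu)-G(\theta)\|\le C\nu^\kappa(1+\|\theta-\theta^*\|),
\qquad
\|G(\theta)-J^*(\theta-\theta^*)\|\le C\|\theta-\theta^*\|^2.
\]
\end{lemma}

The second factor of \eqref{eq:common} has order $t^\rho$, where
$\rho:=\max\{\beta-\zeta/2,\,0\}$. We therefore write
$\hat g_t=t^\rho H_t(\theta_{t-1};X_t)$ with
\[
H_t(\theta;X):=\bigl\{R(\theta,\nu_t)+\sigma_tA\bigr\}
\Bigl\{t^{-\rho}D(\theta,\nu_t)+\frac{t^{-\rho}\sigma_t}{\nu_t}B\Bigr\}u.
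\]
The three coefficients in this expression converge:
\[
\sigma_t\to\sigma_\infty:=\sqrt{c_\sigma}\,\mathbf 1_{\{\zeta=0\}},
\qquad
t^{-\rho}\to\lambda:=\mathbf 1_{\{\zeta\ge2\beta\}},
\qquad
\frac{t^{-\rho}\sigma_t}{\nu_t}\to
\tau:=\frac{\sqrt{c_\sigma}}{c_\nu}\,\mathbf 1_{\{\zeta\le2\beta\}}.
\]
The four query-noise regimes are the four possible values of
$(\sigma_\infty,\lambda,\tau)$. As $(t,\theta)\to(\infty,\theta^*)$, continuity of
$R$ and $D$ shows that $H_t(\theta;X)$ converges almost surely to
\begin{equation}
\label{eq:Z}
Z:=(\delta^*+\sigma_\infty A)
\bigl\{\lambda\,u^\top\nabla V(s;\theta^*)+\tau B\bigr\}u.
\end{equation}
Let $Z_t$ be the value of $Z$ at $X=X_t$, and set
$Q:=\EE[(\delta^*)^2\{u^\top\nabla V(s;\theta^*)\}^2uu^\top]$.

\begin{lemma}[Rescaled update]
\label{lem:limit}
Under Assumptions~\ref{as:sampling}--\ref{as:tuning}, for each $\varepsilon>0$ there
is $C_\varepsilon<\infty$ such that, for all $t\ge1$ and $\theta\in\mathbb R^d$,
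\begin{equation}
\label{eq:limit}
\EE\|H_t(\theta;X)-Z\|^2
\le\varepsilon+C_\varepsilon\bigl(\|\theta-\theta^*\|^2+t^{-1}\bigr).
\end{equation}
The vector $Z$ is square-integrable and centered, with
\begin{equation}
\label{eq:cov}
\EE[ZZ^\top]=\lambda Q
+\tau^2\bigl\{\EE[(\delta^*)^2]\,\EE[B^2]+\sigma_\infty^2\EE[A^2B^2]\bigr\}I_d.
\end{equation}
\end{lemma}

These two lemmas are the only places where the form of the algorithms matters. From
here on the argument does not distinguish between designs or regimes.

\subsection{Convergence of the last iterate}

\begin{theorem}[Last-iterate error]
\label{thm:last}
Let Assumptions~\ref{as:sampling}--\ref{as:tuning} hold, put
$p:=\min\{\alpha-2\rho,\,2\kappa\beta\}$, and suppose that $\alpha+p>1$.
\begin{enumerate}
\item[(1)] If $\alpha<1$, or if $\alpha=1$ and $c_\eta L>1$, then
$\EE\|\theta_t-\theta^*\|^2\le Ct^{-p}$ for all $t\ge1$.
\item[(2)] The iterates $\theta_t$ converge to $\theta^*$ almost surely.
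\end{enumerate}
\end{theorem}

Since $p$ is the smallest of $\alpha$, $\alpha+\zeta-2\beta$ and $2\kappa\beta$,
this is Theorem~1 of \citet{Zeng2026}. The central limit theorem uses only part~(1)
with $\alpha<1$.

\subsection{The averaged estimator in all four regimes}

Put $h:=1/2-\rho$ and $Q_{\rm reg}^{\rm alg}:=\EE[ZZ^\top]/(1+2\rho)$.
Table~\ref{tab:regimes} lists their values, which are read directly from
\eqref{eq:cov}.

\begin{theorem}[Linear representation and unified CLT]
\label{thm:clt}
Let Assumptions~\ref{as:sampling}--\ref{as:tuning} hold, and suppose that
\begin{equation}
\label{eq:rates}
0<1-\alpha<h<\kappa\beta.
\end{equation}
Then, for each of the three algorithms,
\begin{equation}
\label{eq:linear}
\EE\Bigl\|T^h(\bar\theta_T-\theta^*)
-(-J^*)^{-1}\,T^{h-1}\sum_{t=1}^Tt^\rho Z_t\Bigr\|\longrightarrow0,
\end{equation}
and
\begin{equation}
\label{eq:clt}
T^h(\bar\theta_T-\theta^*)\Longrightarrow
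\mathcal N\bigl(0,\;(-J^*)^{-1}Q_{\rm reg}^{\rm alg}(-J^*)^{-\top}\bigr).
\end{equation}
\end{theorem}

\begin{table}[tbp]
\centering
\caption{Rates and covariances by regime. The design enters through $\EE[B^2]$ and
$\EE[A^2B^2]$, given in Table~\ref{tab:designs}.}
\label{tab:regimes}
\small
\begin{tabular}{llcc}
\toprule
Regime & Range & $h$ & $Q_{\rm reg}^{\rm alg}$\\
\midrule
Fast-decaying & $\zeta>2\beta$ & $1/2$ & $Q$\\[6pt]
Boundary & $\zeta=2\beta$ & $1/2$
& $Q+\dfrac{c_\sigma\EE[(\delta^*)^2]\,\EE[B^2]}{c_\nu^2}I_d$\\[12pt]
Intermediate & $0<\zeta<2\beta$ & $(1-2\beta+\zeta)/2$
& $\dfrac{c_\sigma\EE[(\delta^*)^2]\,\EE[B^2]}{c_\nu^2(1+2\beta-\zeta)}I_d$\\[12pt]
Persistent & $\zeta=0$ & $(1-2\beta)/2$
& $\dfrac{c_\sigma\EE[(\delta^*)^2]\,\EE[B^2]+c_\sigma^2\EE[A^2B^2]}
{c_\nu^2(1+2\beta)}I_d$\\[8pt]
\bottomrule
\end{tabular}
\end{table}

Each inequality in \eqref{eq:rates} has one role. The first makes the sum of the
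updates negligible, the second does the same for the nonlinearity of $G$, and the
third for the finite-difference bias.

\begin{remark}[Relation to the original statement]
\label{rem:compare}
Condition \eqref{eq:rates} describes exactly the schedules allowed in Theorem~2 of
\citet{Zeng2026}. When $\zeta\ge2\beta$, it says that $\alpha\in(1/2,1)$ and
$\kappa\beta>1/2$. When $0\le\zeta<2\beta$, it says that $\alpha<1$,
$2\alpha+\zeta-2\beta>1$ and $\kappa\beta>(1-2\beta+\zeta)/2$. The normalization
$T^h$ is their $a_T$, and inserting Table~\ref{tab:designs} into
Table~\ref{tab:regimes} gives their covariance matrices. Thus \eqref{eq:clt}
contains their theorem in all twelve cases.
\end{remark}

\begin{remark}[Moment conditions]
Assumption~5 of \citet{Zeng2026} requires more than four moments of the query noise,
more than eight of the direction, and more than two of the TD residual.
Theorem~\ref{thm:clt} uses four, six and two, respectively. For DF-Fwd and DF-Sym
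under persistent noise, the fourth noise moment is needed just to state the limit.
\end{remark}

\section{Discussion}
\label{sec:discussion}

To first order, an averaged DF-TD estimator is a weighted mean of independent copies
of the vector \eqref{eq:Z}. The design chooses the pair $(A,B)$, and the schedules
choose the weights and the three coefficients. The product of query errors survives
only under persistent noise because its coefficient is $\sigma_\infty\tau$.

The reduction depends on independent transitions and on the global stability
condition, both of which are hypotheses of the original theorem. We have not
treated the results of \citet{Zeng2026} on a fixed radius, the bootstrap, Markov
sampling, or the second-stage correction. Along a Markov trajectory the $Z_t$ are
dependent and \eqref{eq:mean} no longer holds, so a further argument would be
required there.

\appendix
\section{Proofs}

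Write $e:=\theta-\theta^*$, $e_t:=\theta_t-\theta^*$ and $U:=1+\|u\|$. Since
$R(\theta^*,0)=\delta^*$, the bound on $\nabla V$ gives
\begin{equation}
\label{eq:RD}
|R(\theta,\nu)|\le|\delta^*|+\{\cE_1(s)+\cE_1(s')\}(\|e\|+|\nu|U),
\qquad
|D(\theta,\nu)|\le\cE_1(s)U.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mean}}

The variable $M:=|\delta^*|+\sum_{j=1}^3\{\cE_j(s)+\cE_j(s')\}$ is square-integrable
and independent of $U$. For $|x|\le1$, the linear map
$(\theta,\nu)\mapsto\theta+x\nu u$ has norm at most $U$. Hence, for $j=1,2$, the
$j$th derivatives of $R$ and $D$ in $(\theta,\nu)$ are bounded by $CMU^j$ and
$CMU^{j+1}$. By \eqref{eq:RD} and the product rule, $RDu$ and its first two
derivatives are bounded by $CM^2U^5(1+\|e\|+|\nu|)$. As $\EE[M^2U^5]<\infty$, we may
differentiate under the expectation. Thus $\Gamma$ is of class $C^2$, and $\Gamma$
and its first two derivatives are bounded by $C(1+\|e\|)$ for $|\nu|\le c_\nu$.

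The first inequality is now Taylor's formula in $\nu$, provided that
$\partial_\nu\Gamma(\theta,0)=0$ whenever $\kappa=2$. Since $m_R$ has mean zero,
$\partial_\nu R(\theta,0)=0$, and so
\[
\partial_\nu\Gamma(\theta,0)
=\Bigl(\int x\,m_D(dx)\Bigr)\,
\EE\bigl[\delta(\theta)\{u^\top\nabla^2V(s;\theta)u\}u\bigr].
\]
The first factor vanishes for DF-Ind and DF-Sym, and the second vanishes if
$\EE[u^{\otimes3}]=0$.

The second inequality is Taylor's formula for $G=\Gamma(\cdot,0)$ when $\|e\|\le1$,
and follows from $\|G(\theta)\|\le C(1+\|e\|)$ when $\|e\|>1$. Finally, apply
Assumption~\ref{as:regular}(1) at $\theta^*+xe$, divide by $x^2$, and let
$x\downarrow0$. This gives $e^\top J^*e\le-L\|e\|^2$ for every $e$, so $J^*$ is
invertible. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

The radii and the coefficients of $H_t$ are bounded, so \eqref{eq:RD} gives
$\|H_t(\theta;X)\|\le C(1+\|e\|)F$, and hence $\|Z\|\le CF$, where
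\[
F:=\{|\delta^*|+\cE_1(s)+\cE_1(s')+|A|\}\{\cE_1(s)+|B|\}\,U^3.
\]
This envelope is square-integrable. Indeed, $\delta^*\cE_1(s)$ is in $L_2$ by
assumption, $\delta^*B$ is in $L_2$ by independence, every other product from the
two braces has both factors in $L_4$, and $U^3$ is an independent factor in $L_2$.

By dominated convergence, the left side of \eqref{eq:limit} tends to zero as
$(t,\theta)\to(\infty,\theta^*)$. It is therefore at most $\varepsilon$ when
$\|e\|^2+t^{-1}\le c$, for some $c=c(\varepsilon)>0$. Otherwise it is at most
$C(1+\|e\|^2)\le C(1+c^{-1})(\|e\|^2+t^{-1})$. This proves \eqref{eq:limit}.

Because $\beta>0$, we have $\lambda\sigma_\infty=0$, and so
\[
Z=\lambda\delta^*\{u^\top\nabla V(s;\theta^*)\}u
+\tau\delta^*Bu+\tau\sigma_\infty ABu.
\]
The first term has mean $\lambda G(\theta^*)=0$, and the others have mean zero since
$\EE[u]=0$. Changing the signs of all the $\xi_j$ preserves the law of $X$, negates
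the middle term, and fixes the two outer terms, at least one of which is identically
zero. All cross moments therefore vanish, which gives \eqref{eq:cov}.

The values of $\EE[B^2]$ in Table~\ref{tab:designs} are immediate. For the last row,
write $AB=\gamma\xi_1B-Y$, where $Y$ equals $\xi_2(\xi_3-\xi_4)/2$,
$\xi_2\xi_3-\xi_2^2$ and $(\xi_3^2-\xi_4^2)/4$ in the three designs. Since $\xi_1$
is independent of $(B,Y)$, we get $\EE[A^2B^2]=\gamma^2\EE[B^2]+\EE[Y^2]$, and
$\EE[Y^2]$ equals $1/2$, $1+\mu_4$ and $(\mu_4-1)/8$, respectively. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

Note that $0<p\le1$. Since $X_t$ is independent of $\cF_{t-1}$,
Lemma~\ref{lem:limit} with $\varepsilon=1$ gives
$\EE[\|\hat g_t\|^2\mid\cF_{t-1}]\le Ct^{2\rho}(1+\|e_{t-1}\|^2)$. In particular,
every $e_t$ is square-integrable. Expanding $\|e_{t-1}+\eta_t\hat g_t\|^2$ and using
\eqref{eq:mean}, Lemma~\ref{lem:mean} and Assumption~\ref{as:regular}(1), we obtain
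\begin{align*}
\EE[\|e_t\|^2\mid\cF_{t-1}]
\le{}&(1-2L\eta_t)\|e_{t-1}\|^2
+C\eta_t\nu_t^\kappa(\|e_{t-1}\|+\|e_{t-1}\|^2)\\
&+C\eta_t^2t^{2\rho}(1+\|e_{t-1}\|^2).
\end{align*}
Now $C\nu_t^\kappa\|e_{t-1}\|\le L\|e_{t-1}\|^2/2+C^2\nu_t^{2\kappa}/(2L)$, and
$\nu_t^{2\kappa}+\eta_tt^{2\rho}=O(t^{-p})$ tends to zero. For all large $t$,
therefore,
\begin{equation}
\label{eq:step}
\EE[\|e_t\|^2\mid\cF_{t-1}]\le(1-L\eta_t)\|e_{t-1}\|^2+C\eta_tt^{-p}.
\end{equation}

(1) Under either condition on $\alpha$ there is $c\in(0,L)$ such that, for large
$t$,
\[
0\le(1-L\eta_t)\Bigl(\frac t{t-1}\Bigr)^p\le1-L\eta_t+\frac1{t-1}\le1-c\eta_t.
\]
By \eqref{eq:step}, the sequence $y_t:=t^p\,\EE\|e_t\|^2$ eventually satisfies
$y_t\le(1-c\eta_t)y_{t-1}+C\eta_t\le\max\{y_{t-1},C/c\}$, so it is bounded.

(2) This part, which is not used below, is the argument of
\citet{RobbinsSiegmund1971}. Since $\alpha+p>1$, \eqref{eq:step} shows that
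$\|e_t\|^2+C\sum_{k>t}\eta_kk^{-p}$ is eventually a nonnegative supermartingale, so
$\|e_t\|^2$ converges almost surely. Summing the expectations in \eqref{eq:step}
gives $\EE\sum_t\eta_t\|e_{t-1}\|^2<\infty$. As $\sum_t\eta_t=\infty$, the limit is
zero. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

By \eqref{eq:rates}, the number $\alpha-2\rho=2h-(1-\alpha)$ lies strictly between
$h$ and $2\kappa\beta$. Hence $p=\alpha-2\rho>h>1-\alpha$, and
Theorem~\ref{thm:last}(1) gives $\EE\|e_{t-1}\|^2\le Ct^{-p}$ for all $t\ge1$.
Consider the identity
\begin{equation}
\label{eq:identity}
J^*e_{t-1}+t^\rho Z_t
=\hat g_t-(\bar g_t-J^*e_{t-1})-(\hat g_t-t^\rho Z_t-\bar g_t).
\end{equation}
We show that each of the three terms on the right, summed over $t\le T$, has $L_1$
norm $o(T^{1-h})$. Recall that $1-h=1/2+\rho$.

For the first term, $c_\eta\hat g_t=t^\alpha(e_t-e_{t-1})$, so summation by parts
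gives
\[
c_\eta\sum_{t=1}^T\hat g_t
=T^\alpha e_T-\sum_{t=1}^T\{t^\alpha-(t-1)^\alpha\}e_{t-1}.
\]
Since $0\le t^\alpha-(t-1)^\alpha\le t^{\alpha-1}$, the $L_1$ norm is at most
$CT^{\alpha-p/2}=CT^{\alpha/2+\rho}$. This is $o(T^{1-h})$ because $\alpha<1$.

For the second term, \eqref{eq:mean} and Lemma~\ref{lem:mean} give
\[
\EE\|\bar g_t-J^*e_{t-1}\|\le C(t^{-\kappa\beta}+t^{-p})=o(t^{-h}),
\]
and these bounds sum to $o(T^{1-h})$.

The third term is $\hat g_t-t^\rho Z_t$ minus its conditional mean given
$\cF_{t-1}$, because $Z_t$ is centered and independent of $\cF_{t-1}$. These terms
are therefore orthogonal in $L_2$, and
\[
\EE\Bigl\|\sum_{t=1}^T(\hat g_t-t^\rho Z_t-\bar g_t)\Bigr\|^2
\le\sum_{t=1}^Tt^{2\rho}\,\EE\|H_t(\theta_{t-1};X_t)-Z_t\|^2.
\]
Applying \eqref{eq:limit} conditionally on $\cF_{t-1}$ bounds the last expectation
by $\varepsilon+C_\varepsilon(Ct^{-p}+t^{-1})$ for every $\varepsilon>0$. It thus
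tends to zero, and the sum is $o(T^{1+2\rho})=o(T^{2(1-h)})$.

Now sum \eqref{eq:identity}, multiply by $T^{h-1}(J^*)^{-1}$, and use
$\sum_{t=1}^Te_{t-1}=T(\bar\theta_T-\theta^*)+e_0-e_T$. Since $e_0-e_T$ is bounded
in $L_1$, this proves \eqref{eq:linear}.

It remains to find the limit law of $\sum_{t\le T}w_{t,T}Z_t$, where
$w_{t,T}:=t^\rho T^{-1/2-\rho}$. These weights are at most $T^{-1/2}$, and
$\sum_{t\le T}w_{t,T}^2\to\int_0^1x^{2\rho}\,dx=1/(1+2\rho)$. Fix $v\in\mathbb R^d$.
As $Z$ is centered and square-integrable,
$\log\EE\exp(iwv^\top Z)=-\tfrac12w^2v^\top\EE[ZZ^\top]v+o(w^2)$ as $w\to0$. The
$Z_t$ are i.i.d., so
\[
\EE\exp\Bigl(iv^\top\sum_{t=1}^Tw_{t,T}Z_t\Bigr)
\longrightarrow\exp\bigl(-\tfrac12v^\top Q_{\rm reg}^{\rm alg}v\bigr).
\]
By L\'evy's continuity theorem the sum converges in law to
$\mathcal N(0,Q_{\rm reg}^{\rm alg})$. Together with \eqref{eq:linear} and Slutsky's
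lemma, this gives \eqref{eq:clt}. \qed

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem[Bach and Moulines(2011)]{BachMoulines2011}
Bach, F. and Moulines, E. (2011).
Non-asymptotic analysis of stochastic approximation algorithms for machine learning.
\emph{Advances in Neural Information Processing Systems} 24.

\bibitem[Chen et~al.(2024)]{Chen2024}
Chen, X., Lai, Z., Li, H. and Zhang, Y. (2024).
Online statistical inference for stochastic optimization via Kiefer--Wolfowitz
methods. \emph{Journal of the American Statistical Association} 119.
arXiv:2102.03389.

\bibitem[Chung(1954)]{Chung1954}
Chung, K.~L. (1954).
On a stochastic approximation method.
\emph{Annals of Mathematical Statistics} 25, 463--483.

\bibitem[Dippon and Renz(1997)]{DipponRenz1997}
Dippon, J. and Renz, J. (1997).
Weighted means in stochastic approximation of minima.
\emph{SIAM Journal on Control and Optimization} 35, 1811--1827.

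\bibitem[Flaxman et~al.(2005)]{Flaxman2005}
Flaxman, A.~D., Kalai, A.~T. and McMahan, H.~B. (2005).
Online convex optimization in the bandit setting: gradient descent without a
gradient. \emph{Proceedings of the 16th ACM--SIAM Symposium on Discrete Algorithms},
385--394.

\bibitem[Kersting(1977)]{Kersting1977}
Kersting, G. (1977).
Almost sure approximation of the Robbins--Monro process by sums of independent
random variables. \emph{Annals of Probability} 5, 954--965.

\bibitem[Kiefer and Wolfowitz(1952)]{KieferWolfowitz1952}
Kiefer, J. and Wolfowitz, J. (1952).
Stochastic estimation of the maximum of a regression function.
\emph{Annals of Mathematical Statistics} 23, 462--466.

\bibitem[Mokkadem and Pelletier(2007)]{MokkademPelletier2007}
Mokkadem, A. and Pelletier, M. (2007).
A companion for the Kiefer--Wolfowitz--Blum stochastic approximation algorithm.
\emph{Annals of Statistics} 35, 1749--1772.

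\bibitem[Polyak and Juditsky(1992)]{PolyakJuditsky1992}
Polyak, B.~T. and Juditsky, A.~B. (1992).
Acceleration of stochastic approximation by averaging.
\emph{SIAM Journal on Control and Optimization} 30, 838--855.

\bibitem[Robbins and Siegmund(1971)]{RobbinsSiegmund1971}
Robbins, H. and Siegmund, D. (1971).
A convergence theorem for non negative almost supermartingales and some
applications. In \emph{Optimizing Methods in Statistics}, 233--257. Academic Press.

\bibitem[Ruppert(1982)]{Ruppert1982}
Ruppert, D. (1982).
Almost sure approximations to the Robbins--Monro and Kiefer--Wolfowitz processes
with dependent noise. \emph{Annals of Probability} 10, 178--187.

\bibitem[Ruppert(1988)]{Ruppert1988}
Ruppert, D. (1988).
Efficient estimations from a slowly convergent Robbins--Monro process.
Technical Report 781, School of Operations Research and Industrial Engineering,
Cornell University.

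\bibitem[Spall(1992)]{Spall1992}
Spall, J.~C. (1992).
Multivariate stochastic approximation using a simultaneous perturbation gradient
approximation. \emph{IEEE Transactions on Automatic Control} 37, 332--341.

\bibitem[Sutton(1988)]{Sutton1988}
Sutton, R.~S. (1988).
Learning to predict by the methods of temporal differences.
\emph{Machine Learning} 3, 9--44.

\bibitem[Suvorikova et~al.(2026a)]{Suvorikova2026a}
Suvorikova, A., Gladin, E., Dvinskikh, D., Agafonov, A., Alkousa, M., Dorn, Y.,
Matyukhin, V. and Gasnikov, A. (2026a).
Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed
noise. arXiv:2609.32962.

\bibitem[Suvorikova et~al.(2026b)]{Suvorikova2026b}
Suvorikova, A., Dvinskikh, D., Dorn, Y. and Gasnikov, A. (2026b).
When momentum helps Polyak--Ruppert averaging. arXiv:2610.27990.

\bibitem[Wei et~al.(2023)]{Wei2023}
Wei, Z., Zhu, W. and Wu, W.~B. (2023).
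Weighted averaged stochastic gradient descent: asymptotic normality and optimality.
arXiv:2307.06915.

\bibitem[Zeng et~al.(2026)]{Zeng2026}
Zeng, M., Wen, X., Chen, X., Zhang, Y. and Zhou, W.-X. (2026).
Temporal-difference calibration of black-box simulators. arXiv:2610.35311.

\end{thebibliography}
\end{document}
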